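\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,fullpage}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\norm}[1]{\Vert #1\Vert_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xopt}{x_{\mathrm{opt}}}
\newcommand{\fopt}{f_{\mathrm{opt}}}

\begin{document}
\title{A Short Proof of the Suboptimality Bound for the\\ Differentially Private Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differentially private subgradient method of Han, Topcu, and Pappas minimizes a maximum of affine functions whose offsets are sensitive. This paper gives a short, self-contained proof of their bound on its expected suboptimality, for arbitrary step sizes and with a slightly smaller constant. We bound the error of every individual run by the desired quantity plus an explicit term of mean zero. The only probabilistic fact needed is that, in a draw among $m$ outcomes, the reciprocal of the probability of the drawn outcome has mean $m$. The same argument gives a tail bound with no union bound over the iterations.
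\end{abstract}

\section{Introduction}

Operators of power networks and other shared systems make decisions by solving optimization problems built from user data. A published decision can reveal that data. Differential privacy, introduced by Dwork et al.~\cite{dmns}, limits such leakage by requiring that the distribution of the decision be insensitive to small changes in the data. The necessary randomization costs some optimality, and one would like to know how much.

Han, Topcu, and Pappas~\cite{htp} have studied this question for convex piecewise affine objectives. The new mechanism in their paper is a subgradient method that selects an affine piece at each iteration by the exponential mechanism of McSherry and Talwar~\cite{mt}. We regard its suboptimality bound~\cite[Theorem~24]{htp} as the main theorem of that paper. The proof given there imports a tail bound for the exponential mechanism, integrates it, converts the result into an approximate subgradient inequality, and carries the error through a recursion for the expected squared distance to a minimizer.

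Several other works bear on this method. Hsu et al.~\cite{hsu} have used private selection of constraints inside a multiplicative weights solver for linear programs. Ota~\cite{ota} has proposed variants of the method that use projections and averaged subgradients. Bassily et al.~\cite[Lemma~7.1]{bnsssu} have bounded the expected loss of the exponential mechanism through entropy, which can replace the first two steps of the original proof. Outside privacy, Carmon et al.~\cite{carmon} and Asi et al.~\cite{asi} have used the fact that sampling a piece in this way gives an unbiased gradient of the log-sum-exp smoothing of the objective~\cite{nesterov}. This offers another route to the bound, through the theory of stochastic gradient descent.

Our main result is a proof that needs no utility theorem for the exponential mechanism, no smoothing, and no stochastic convergence analysis. We fix one run of the method and bound its error in terms of the probabilities of the choices it made. This takes the inequality $\log u\le u-1$ and the expansion of one square. An expectation is taken only at the end, and it is evaluated exactly. The ingredients are classical and are credited in Section~\ref{sec:tools}. The contribution is the run-by-run inequality~\eqref{eq:run}, which makes the intermediate results unnecessary.

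\section{Problem statement}

\subsection{Differential privacy}

A database is a vector $D=(b_1,\dots,b_m)\in\mathbb{R}^m$. Given $b_{\max}>0$, two databases are called \emph{adjacent} when each of their coordinates differs by at most $b_{\max}$.

\begin{defn}[Differential privacy~\cite{dmns}]
Let $\epsilon>0$. A randomized map $M$ is $\epsilon$-differentially private when $\Prob(M(D)\in\mathcal{R})\le e^{\epsilon}\,\Prob(M(D')\in\mathcal{R})$ for every event $\mathcal{R}$ and all adjacent $D,D'$.
\end{defn}

\subsection{Piecewise affine objectives}

The vectors $a_1,\dots,a_m\in\mathbb{R}^d$ and a nonempty convex polytope $\mathcal{P}\subset\mathbb{R}^d$ are public. The goal is to minimize
\[
f(x)=\max_{1\le j\le m}\ell_j(x),\qquad \ell_j(x)=a_j^Tx+b_j,
\]
over $\mathcal{P}$ while keeping $D$ private. We write $\xopt$ for a minimizer over $\mathcal{P}$ and set
\[
\fopt=f(\xopt),\qquad R=\mathrm{diam}(\mathcal{P}),\qquad G=\max_j\norm{a_j}.
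\]
We take $R$ to be finite, since the bound is otherwise vacuous. Logarithms are natural.

\section{Useful tools\label{sec:tools}}

Suppose an index $J$ is drawn from $\{1,\dots,m\}$ with positive probabilities $p_1,\dots,p_m$. Whatever these probabilities are,
\begin{equation}
\E\left[\frac{1}{p_J}\right]=\sum_{j=1}^m p_j\cdot\frac1{p_j}=m.\label{eq:recip}
\end{equation}
This is the identity behind inverse probability weighting~\cite{ht}. Combined with $\log u\le u-1$, it also gives the textbook proof that entropy is at most $\log m$, which is the fact used in~\cite{bnsssu}. In that respect~\cite{bnsssu} is the closest precedent for our treatment of the random choices.

The other ingredient is the expansion of a squared distance in~\eqref{eq:square} below. It is the classical computation for the subgradient method~\cite{shor}. That it remains useful for completely arbitrary step directions is the idea of Zinkevich's regret bound~\cite{zinkevich}.

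\section{Private subgradient method}

\subsection{The mechanism}

Algorithm~\ref{alg} combines Algorithms~1 and~2 of~\cite{htp}. Its selection rule is the exponential mechanism with scores $\ell_j(x^{(i)})$ and privacy level $\epsilon/k$.

\begin{algorithm}[H]
\begin{enumerate}
\item Fix $k$, step sizes $\alpha_1,\dots,\alpha_k>0$, and $x^{(1)}\in\mathcal{P}$. Set $\mu=2kb_{\max}/\epsilon$.
\item For $i=1,\dots,k$:
\begin{enumerate}
\item Draw $j_i\in\{1,\dots,m\}$, choosing $j$ with probability proportional to $\exp(\ell_j(x^{(i)})/\mu)$.
\item Set $g^{(i)}=a_{j_i}$ and $x^{(i+1)}=x^{(i)}-\alpha_i g^{(i)}$.
\end{enumerate}
\end{enumerate}
\caption{The private subgradient method of~\cite{htp}.\label{alg}}
\end{algorithm}

We call the sequence $(j_1,\dots,j_k)$ a \emph{run}. The probability that iteration $i$ assigned to the index it actually drew is
\begin{equation}
q_i=\frac{\exp(\ell_{j_i}(x^{(i)})/\mu)}{\sum_{j=1}^m\exp(\ell_j(x^{(i)})/\mu)},\label{eq:q}
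\end{equation}
so the run has probability $q_1\cdots q_k$.

Privacy can be read off from~\eqref{eq:q}. The iterates depend only on the run and on public data. For a fixed run, passing to an adjacent database changes the numerator and the denominator by factors of at most $e^{b_{\max}/\mu}$ each. The probability of the run therefore changes by a factor of at most $e^{2kb_{\max}/\mu}=e^{\epsilon}$.

\begin{rem}
Algorithm~1 of~\cite{htp} is printed with a minus sign in the exponent. This is a misprint, since both the definition of the exponential mechanism and the proof in that paper use the plus sign. With the minus sign the theorem would be false. Take $f(x)=\max\{x,-x\}$, $\mathcal{P}=[-1,1]$, $x^{(1)}=1$, $k=16$, and $\alpha_i=1/2$. As $\mu\to0$, every step would move to the right with probability tending to one. The expected suboptimality would then tend to $1$, while the bound tends to $1/2$.
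\end{rem}

\subsection{Suboptimality analysis}

Define
\[
B=\frac{R^2+G^2\sum_{i=1}^k\alpha_i^2}{2\sum_{i=1}^k\alpha_i},\qquad w_i=\frac{\alpha_i}{\alpha_1+\dots+\alpha_k}.
\]
Theorem~24 of~\cite{htp} is the following statement with $1+\log m$ in place of $\log m$.

\begin{thm}\label{thm:main}
The iterates of Algorithm~\ref{alg} satisfy
\[
\E\left[\min_{1\le i\le k}f(x^{(i)})-\fopt\right]\le B+\frac{2kb_{\max}}{\epsilon}\log m.
\]
\end{thm}

\begin{proof}
Fix a run and put $v_i=x^{(i)}-\xopt$. In~\eqref{eq:q}, the denominator is at least its largest term $\exp(f(x^{(i)})/\mu)$. In the numerator, $\ell_{j_i}(x^{(i)})=\ell_{j_i}(\xopt)+g^{(i)T}v_i\le\fopt+g^{(i)T}v_i$. Hence
\begin{equation}
f(x^{(i)})-\fopt-g^{(i)T}v_i\le\mu\log\frac1{q_i}\le\mu\log m+\mu\left(\frac1{mq_i}-1\right),\label{eq:step}
\end{equation}
where the second inequality is $\log u\le u-1$ at $u=1/(mq_i)$. Since $v_i=v_1-\sum_{r<i}\alpha_rg^{(r)}$, expanding a square gives
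\begin{equation}
0\le\Big\Vert v_1-\sum_i\alpha_ig^{(i)}\Big\Vert_2^2=\norm{v_1}^2+\sum_i\alpha_i^2\norm{g^{(i)}}^2-2\sum_i\alpha_ig^{(i)T}v_i,\label{eq:square}
\end{equation}
so $\sum_iw_ig^{(i)T}v_i\le B$. Averaging~\eqref{eq:step} with the weights $w_i$ now yields, for every run,
\begin{equation}
\min_if(x^{(i)})-\fopt\le\sum_iw_if(x^{(i)})-\fopt\le B+\mu\log m+\mu\sum_iw_i\left(\frac1{mq_i}-1\right).\label{eq:run}
\end{equation}
Given the earlier draws, $1/q_i$ has mean $m$ by~\eqref{eq:recip}. The last sum therefore has mean zero.
\end{proof}

Theorem~\ref{thm:main} has the same trade-off as the original. The term $B$ is the usual error of the subgradient method, and the cost of privacy grows linearly in $k/\epsilon$. The proof does not require the iterates to stay in $\mathcal{P}$, and Algorithm~\ref{alg} does not keep them there.

\subsection{Comparison with earlier arguments}

The proof in~\cite{htp} passes through four auxiliary results, namely its Theorem~11, Lemma~12, Theorem~13, and Lemma~22. Its Appendix~A.2 then derives a recursion in conditional expectation, removes the conditioning, unrolls the recursion, and exchanges a minimum with an expectation. The lemma of Bassily et al.\ replaces the first three auxiliary results and already improves $1+\log m$ to $\log m$, but it leaves the remaining steps in place.

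The smoothing route works with $f_\mu=\mu\log\sum_je^{\ell_j/\mu}$. It needs the convexity of $f_\mu$, the formula for its gradient, the estimate $f\le f_\mu\le f+\mu\log m$, and the convergence theorem for stochastic gradient descent.

Each of these routes analyzes the average behavior of a step and then propagates it through the iteration. The proof above never averages a direction, a distance, or a selection error. The only random quantity whose mean it computes is $1/q_i$, and that mean does not depend on the data or the iterates.

\subsection{Further consequences}

The material in this subsection is not needed for Theorem~\ref{thm:main}. Neither that theorem nor the original concerns the last iterate, and identifying the best iterate requires the private data. The weighted average $\bar x=\sum_iw_ix^{(i)}$ is a function of the run, so it can be released at no further cost in privacy. It obeys the same bound, and large deviations above the bound are unlikely.

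\begin{thm}\label{thm:tail}
Run Algorithm~\ref{alg} either as stated or with every update followed by Euclidean projection onto $\mathcal{P}$. Let $F$ be either $\min_{1\le i\le k}f(x^{(i)})$ or $f(\bar x)$, and let $w_{\max}=\max_iw_i$. Then $\E[F-\fopt]\le B+\mu\log m$, and for every $t\ge0$,
\[
\Prob\left[F-\fopt\ge B+\mu\log m+\mu w_{\max}t\right]\le e^{-t}.
\]
\end{thm}
\begin{proof}
The details are in Appendix~\ref{app:tail}.
\end{proof}

For equal step sizes the deviation term is $2b_{\max}t/\epsilon$, which does not depend on $k$. A union bound over the iterations would give $2kb_{\max}(t+\log k)/\epsilon$. In this case the tail bound is a counting statement. There are $m^k$ runs, and by~\eqref{eq:step} and~\eqref{eq:square} each run that reaches the threshold has probability at most $m^{-k}e^{-t}$.

\begin{rem}
The continuous form of~\eqref{eq:recip} also shortens the analysis of the one-shot exponential mechanism in~\cite[Theorem~21]{htp}. Suppose $\mathcal{P}$ has positive volume. Let $\tau=2b_{\max}/\epsilon$, and let $X$ have density $e^{-f(x)/\tau}/Z$ on $\mathcal{P}$. Then
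\[
\E\,e^{(f(X)-\fopt)/\tau}=e^{-\fopt/\tau}\,\mathrm{vol}(\mathcal{P})/Z,
\]
and the right side is the constant $C=C(0,\epsilon)$ of that theorem. Jensen's inequality gives $\E[f(X)-\fopt]\le\tau\log C$, which implies the bound $\tau C$ stated there.
\end{rem}

\section{Conclusions}

We have derived the suboptimality bound for the private subgradient method from one inequality that holds on every run. Its error term has mean zero because the reciprocal of a selection probability has mean $m$. Since the argument is deterministic until its last line, it also covers projection, the averaged iterate, and tail probabilities with little extra work.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:tail}\label{app:tail}}

\begin{proof}
Inequality~\eqref{eq:step} does not use the update rule. Projection onto $\mathcal{P}$ does not increase the distance to $\xopt$, so both versions of the method satisfy
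\[
\norm{v_{i+1}}^2\le\norm{v_i}^2-2\alpha_ig^{(i)T}v_i+\alpha_i^2G^2.
\]
Summing over $i$ gives $\sum_iw_ig^{(i)T}v_i\le B$, so~\eqref{eq:run} holds for both versions. Both choices of $F$ are at most $\sum_iw_if(x^{(i)})$, the second by convexity. This proves the bound in expectation.

For the tail, put $u_i=1/(mq_i)$ and $\theta_i=w_i/w_{\max}\in(0,1]$. Averaging the first inequality in~\eqref{eq:step} gives
\[
F-\fopt\le B+\mu\log m+\mu w_{\max}\log\prod_{i=1}^ku_i^{\theta_i}.
\]
Given the earlier draws, $u_i$ has mean $1$ by~\eqref{eq:recip}. Since $u^{\theta}\le1+\theta(u-1)$ for $u>0$ and $0<\theta\le1$, the factor $u_i^{\theta_i}$ has conditional mean at most $1$. Removing the factors from last to first shows that $\E\prod_iu_i^{\theta_i}\le1$. By Markov's inequality, the product is at least $e^t$ with probability at most $e^{-t}$.
\end{proof}

\end{document}
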